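\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\bi}{\mathbf i}
\newcommand{\bj}{\mathbf j}
\newcommand{\bn}{\mathbf n}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\rk}{rk}

\title[Large deviations and the degree of non-reflexivity]{Large deviations for orthomartingales and the degree of non-reflexivity of a Banach space}
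\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a $d$-parameter martingale difference field, for commuting filtrations, with values in the unit ball of a separable Banach space. We study the worst-case probability that its partial sums over a box with sides $n_1\ge\dots\ge n_d$ exceed $xn_1\cdots n_d$ in norm, where $0<x<1$. It is governed by the Davis--Johnson--Lindenstrauss degree of non-reflexivity $k$ of the space. If $d\le k$, it equals one. If $d>k$ and $n_{k+1}$ exceeds a suitable power of $2/x$, its logarithm is, up to factors depending only on $d$, the same as for real fields on the box with the $k$ longest sides deleted. Hence exponential decay on cubes holds for some $d$ exactly in the B-convex spaces, which need not be reflexive. We find the exact rate when $n_{k+1}$ is separated in scale from the other sides, and we give bounds on cubes for unbounded differences.
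\end{abstract}

\maketitle

\section{Introduction}

Throughout, $(B,\|\cdot\|)$ is a non-zero separable real Banach space. For $B$-valued random variables $(X_\bi)_{\bi\in\mathbb N^d}$ and $\bn=(n_1,\dots,n_d)$, put
\[
S_\bn=\sum_{\one\le\bi\le\bn}X_\bi,\qquad S_\bn^*=\max_{\one\le\bj\le\bn}\|S_\bj\|,\qquad |\bn|=n_1\cdots n_d,
\]
where $\one=(1,\dots,1)$ and the order is coordinatewise. Our subject is the large deviation probability $\PP(S_\bn^*>x|\bn|)$ when the $X_\bi$ are martingale differences in each parameter. The following is known.

\begin{itemize}
\item For $d=1$ and $B=\mathbb R$, optimal rates under moment conditions were found by Lesigne and Voln\'y \cite{LV} and by Fan, Grama and Liu \cite{FGL}.
\item Fan and Giraudo \cite{FG} carried these rates over to smooth spaces, using inequalities from \cite{Pin,G1}. In a $2$-smooth space, tails of order $\exp(-t^\beta)$ give the rate $\exp(-cn^{\beta/(\beta+2)})$. In an $r$-smooth space, moments of order $p>r$ give $n^{-p(1-1/r)}$. See \cite{RS,MF} for related inequalities.
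\item For $d\ge2$, Giraudo proved exponential inequalities for real fields \cite{G2}, and deviation inequalities and laws of large numbers in $r$-smooth spaces \cite{G1,G3,G4}.
\end{itemize}

Fan and Giraudo point out that some geometric assumption is needed. Which one? For $d=1$ the answer follows from the theorems of James \cite{J1} and Pisier \cite{P1}: martingales with bounded differences obey a uniform law of large numbers if and only if $B$ is superreflexive, that is, $r$-smooth for some $r>1$. For independent variables the answer is Beck's weaker condition of B-convexity \cite{Be}, which means that $B$ does not contain the spaces $\ell_1^n$ uniformly.

We answer the question for every $d$. Smoothness turns out to be unnecessary as soon as $d\ge2$. The right conditions form a strict hierarchy which starts with superreflexivity and exhausts B-convexity, and the position of $B$ in this hierarchy also fixes the speed of decay. Two definitions are needed. We write $[N]=\{1,\dots,N\}$.

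\begin{definition}
Let $(\F^l_i)_{i\ge0}$, $l\in[d]$, be complete filtrations whose conditional expectations $E^l_i$ commute. Bochner integrable random variables $(X_\bi)$ form an \emph{orthomartingale difference field}, or simply a \emph{field}, if
\[
E^l_{i_l}X_\bi=X_\bi\quad\text{and}\quad E^l_{i_l-1}X_\bi=0\qquad\text{for all }\bi\text{ and all }l\in[d].
\]
\end{definition}

This is the usual notion \cite{Kh,G3} for the commuting filtration $\F_\bi=\bigcap_l\F^l_{i_l}$, whose conditional expectations are $E_\bi=\prod_lE^l_{i_l}$. No product structure or stationarity is assumed.

\begin{definition}
Following Davis, Johnson and Lindenstrauss \cite{DJL}, we say that $B$ has a \emph{local $k$-structure} if there is $M<\infty$ such that, for every $N$, there are $x_\bb\in B$ and $f_\ba\in B^*$ of norm at most $M$ with
\begin{equation}\label{structure}
f_\ba(x_\bb)=\ind\{\bb\le\ba\},\qquad \ba,\bb\in[N]^k.
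\end{equation}
The \emph{degree of non-reflexivity} $k(B)\in\{0,1,\dots,\infty\}$ is the supremum of these $k\ge1$, and is $0$ if there are none.
\end{definition}

By \cite{J1}, $k(B)=0$ if and only if $B$ is superreflexive. Thus the smooth spaces in the results above all have degree zero.

\section{Main results}

We begin with bounded differences. Set
\[
\Pi_B(\bn,x)=\sup\PP\left(S_\bn^*>x|\bn|\right),
\]
where the supremum is over all probability spaces, filtrations and $B$-valued fields with $\|X_\bi\|\le1$ almost surely.

\begin{theorem}\label{th1}
Let $k=k(B)$, $n_1\ge\dots\ge n_d\ge1$ and $0<x<1$.
\begin{enumerate}
\item[(i)] If $d\le k$, then $\Pi_B(\bn,x)=1$.
\item[(ii)] If $d>k$, put
\[
H=\max_{k<j\le d}\left(x^2n_{k+1}\cdots n_j\right)^{1/(j-k)}.
\]
There are $c_d,C_d>0$ depending only on $d$, and $K=K(B,d)\ge2$, such that
\begin{equation}\label{main}
e^{-C_dH}\le\Pi_B(\bn,x)\le e^{-c_dH}\qquad\text{whenever }n_{k+1}\ge(2/x)^K.
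\end{equation}
\item[(iii)] Let $d>k$, fix $x$, and let $n_{k+1}\to\infty$. Assume that $n_{k+1}=o(n_k)$ if $k\ge1$, and that $n_{k+2}=o(n_{k+1})$ if $d\ge k+2$. Then
\[
-\frac{\log\Pi_B(\bn,x)}{n_{k+1}}\longrightarrow I(x):=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
We have $x^2n_{k+1}\le H\le n_{k+1}$, so the speed is the $(k+1)$-th longest side. The quantity $H$ is the one obtained for $B=\mathbb R$ on the box $(n_{k+1},\dots,n_d)$. On a cube of side $n$ it equals $nx^{2/(d-k)}$, so the degree can also be read from the dependence on $x$.
\end{remark}

\begin{remark}
The threshold in \eqref{main} has to depend on $B$. In $\ell_r$ with $r>1$, distinct unit vectors multiplied by products of independent signs give $\|S_\bn\|=|\bn|^{1/r}$, and $r$ can be close to $1$. For $d=1$, Gaussian tails above the typical size of the sum appear in \cite{RS}. The contribution of Theorem~\ref{th1} is the case $d\ge2$.
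\end{remark}

We turn to the two situations studied in \cite{FG}, starting with exponential tails.

\begin{theorem}\label{th2}
Let $d>k=k(B)$, $\beta>0$, $M\ge1$ and $x>0$. With $K$ as in Theorem~\ref{th1}, put
\[
\alpha_*=\frac{(d-k)\beta}{(d-k)\beta+2},\qquad \alpha=\min\Big\{\alpha_*,\frac{\beta}{2K}\Big\}.
\]
There are $c,C>0$ such that every field with $\PP(\|X_\bi\|>t)\le M\exp(-t^\beta)$ for all $\bi$ and $t>0$ satisfies
\[
\PP\left(S^*_{n\one}>xn^d\right)\le C\exp(-cn^\alpha),\qquad n\ge1.
\]
If $\beta\ge2K$, then $\alpha=\alpha_*$ and the statement is false for every larger exponent.
\end{theorem}

\begin{remark}
For $d=k+1$ we get $\alpha_*=\beta/(\beta+2)$, the exponent of \cite{FG}, in spaces which need not be reflexive. We do not determine the best exponent for small $\beta$.
\end{remark}

For polynomial tails, Rademacher type can nearly replace smoothness when $d$ is large. Recall that $B$ has type $r$ if $\EE\|\sum\varepsilon_jx_j\|^r\le D^r\sum\|x_j\|^r$ for some $D$ and all finite sequences $(x_j)$. Here and below, the $\varepsilon_j$ are independent uniform signs.

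\begin{theorem}\label{th3}
The following bounds hold for all fields, all $n\ge1$ and all $x>0$.
\begin{enumerate}
\item[(i)] If $d>k(B)$, then for some $\kappa,C>0$ depending only on $B$ and $d$,
\[
\PP\left(S^*_{n\one}>xn^d\right)\le Cx^{-2}n^{-2\kappa}\sup_\bi\EE\|X_\bi\|^2.
\]
\item[(ii)] If $B$ has type $r\in(1,2]$ and $r\le p<\infty$, there is $K_1=K_1(B,r,p)$ such that, for every $d\ge2$,
\[
\PP\left(S^*_{n\one}>xn^d\right)\le e^{K_1dp}x^{-p}\,(n^d)^{-p\left(1-\frac1r-\frac{K_1}{\log d}\right)}\sup_\bi\EE\|X_\bi\|^p.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For no $d$ can the term $K_1/\log d$ be deleted. This follows from \eqref{lower} below, applied to James' non-reflexive space of type $2$ \cite{J3} with $x$ of order $n^{-(d-1)/2}$. We do not know whether the order $1/\log d$ is optimal.
\end{remark}

All the cases of Theorem~\ref{th1} occur.

\begin{proposition}\label{degrees}
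The degree $k(B)$ is finite if and only if $B$ is B-convex. Every non-negative integer is the degree of some separable Banach space.
\end{proposition}

The first assertion is from \cite{DJL}, and B-convex spaces of positive or large degree go back to \cite{J2,DL,Fa}. We claim no novelty for the proposition and include a proof for completeness. Together with Theorem~\ref{th1}, it gives a martingale characterization of Beck's condition.

\begin{corollary}
If $B$ is B-convex, there is $d$ such that $\Pi_B(n\one,x)$ decays exponentially in $n$ for every $x\in(0,1)$. Otherwise $\Pi_B(\bn,x)=1$ for all $d$, $\bn$ and $x\in(0,1)$. No single $d$ works for all B-convex spaces.
\end{corollary}

\section{Proof of Theorems}

We write $\av$ for an arithmetic mean, $\|\cdot\|_p$ for the $L^p$ norm and $\be_l$ for the $l$-th coordinate vector. The constants $C_d$ depend only on $d$ and may change from line to line. A field on a box is extended by zero. Freezing some coordinates of a field, or summing over them, gives a field in the remaining ones.

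We use two classical inequalities. Cairoli's inequality \cite{Kh} states that
\begin{equation}\label{cairoli}
\big\|\max_{\bj\le\bn}|E_\bj Z|\,\big\|_p\le\Big(\frac p{p-1}\Big)^d\|Z\|_p,\qquad p>1.
\end{equation}
Rio's inequality \cite{Rio} states that $\|\sum\xi_i\|_q^2\le(q-1)\sum\|\xi_i\|_q^2$ for real martingale differences and $q\ge2$. Applied in each parameter, it gives for real fields
\begin{equation}\label{rio}
\|\av_{\bi\le\bn}\xi_\bi\|_q\le\prod_l(q/n_l)^{1/2}\,\max_\bi\|\xi_\bi\|_q.
\end{equation}

\subsection{Local structures and fields}

Let $\tau_d(m)$ be the least constant such that all square integrable $B$-valued fields on $[m]^d$ satisfy
\[
\|\av_\bi X_\bi\|_2\le\tau_d(m)\big(\av_\bi\|X_\bi\|_2^2\big)^{1/2}.
\]
Clearly $\tau_{d+1}(m)\le\tau_d(m)\le1$. The averages of a field over blocks of side $m$ form a field, so, as in \cite{P1},
\begin{equation}\label{submult}
\tau_d(mm')\le\tau_d(m)\tau_d(m').
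\end{equation}

\begin{proposition}\label{equiv}
The following are equivalent.
\begin{enumerate}
\item[(a)] $B$ has a local $d$-structure.
\item[(b)] $\tau_d(m)=1$ for every $m$.
\item[(c)] For every $\bn\in\mathbb N^d$ and $\delta>0$ there is a field with $\|X_\bi\|\le1$ and $\EE\|S_\bn\|>|\bn|-\delta$.
\end{enumerate}
\end{proposition}

The matrix in \eqref{structure} is invertible. To prove (a) it therefore suffices to obtain \eqref{structure} up to an arbitrarily small error for each $N$, with $M$ fixed.

We need a combinatorial lemma. Let $W_m=\{-1,1\}^m$ and $V_m=\bigcup_{0\le i<m}\{-1,1\}^i$ be the leaves and the inner nodes of a binary tree. For $g:W_m\times V_m\to\mathbb R$, put
\[
\Gamma_mg=\av_{\omega\in W_m}\av_{i\in[m]}\ \omega_i\,g(\omega,\omega_{<i}),\qquad \omega_{<i}=(\omega_1,\dots,\omega_{i-1}).
\]
Let $a(\omega)\in[2^m]$ be the lexicographic position of $\omega$, and for $s\in V_m$ let $b(s)=a(s,1,-1,\dots,-1)$. Then
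\begin{equation}\label{code}
\ind\{b(\omega_{<i})\le a(\omega)\}=\frac{1+\omega_i}2,\qquad\text{so that}\qquad \Gamma_m\ind\{b\le a\}=\frac12.
\end{equation}
The lemma combines a covering argument from online learning \cite{Li,BPS,RST} with Hodges' extraction of orders from trees \cite{Ho}; see also \cite{JKT}.

\begin{lemma}\label{ladder}
Let $\mathcal C$ be a finite set of colours, $\theta>0$ and $N\ge1$. There is $m=m(|\mathcal C|,\theta,N)$ with the following property. If $g:W_m\times V_m\to\mathcal C$ and $\Lambda:\mathcal C\to[-1,1]$ satisfy $|\Gamma_m(\Lambda\circ g)|\ge\theta$, then there are leaves $\omega^{(1)},\dots,\omega^{(N)}$, nodes $s_1,\dots,s_N$ and colours $c_\pm$ such that $|\Lambda(c_+)-\Lambda(c_-)|\ge\theta/4$ and
\[
g(\omega^{(a)},s_b)=c_+\ \text{ if }b\le a,\qquad g(\omega^{(a)},s_b)=c_-\ \text{ if }b>a.
\]
\end{lemma}

\begin{proof}
Call two colours \emph{far} if their $\Lambda$-values differ by at least $\theta/2$. For $W\subset W_m$, let $W(s,c)=\{\omega\in W:g(\omega,s)=c\}$. Define an integer $\rk(W,V)$ for $V\subset V_m$ as follows. It is $-1$ if $W$ is empty and non-negative otherwise. For $R\ge0$, it is at least $R+1$ if and only if there are $s\in V$ and far colours $c,c'$ such that $\rk(W(s,c),V)\ge R$ and $\rk(W(s,c'),V)\ge R$. The rank is finite and increases with $W$ and $V$.

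\emph{Step 1: the rank $R=\rk(W_m,V_m)$ is large.} Given $\omega$, start with $W=W_m$. At time $i$, put $s=\omega_{<i}$ and guess a colour $c$ maximizing $\rk(W(s,c),V_m)$, with a fixed rule for ties. If $c$ is far from $g(\omega,s)$, correct the guess to $g(\omega,s)$ and replace $W$ by $W(s,g(\omega,s))$. A correction lowers the rank, and $W$ always contains $\omega$. So there are at most $R$ corrections, and at most $L=(m|\mathcal C|+1)^R$ possible lists of their times and colours.

When the procedure is run with a fixed list, the corrected guess $\hat c_i$ is a function of $\omega_{<i}$. Hence $\sum_i\omega_i\Lambda(\hat c_i)$ is a martingale with increments bounded by $1$. The Azuma--Hoeffding bound for the expected maximum of $2L$ such sums gives
\[
\theta\le\theta/2+\sqrt{2\log(2L)/m}.
\]
Thus $R$ exceeds any prescribed number once $m$ is large in terms of that number, $|\mathcal C|$ and $\theta$.

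\emph{Step 2: $\rk(W,V'\cup V'')\le\rk(W,V')+\rk(W,V'')$ for $W\ne\emptyset$.} We use induction on $|W|$. Suppose that the left side is $R'\ge1$, witnessed by $s,c,c'$, with $s\in V'$ say. One of $W(s,c)$ and $W(s,c')$, call it $W'$, satisfies $\rk(W',V')\le\rk(W,V')-1$. Therefore
\[
R'-1\le\rk(W',V')+\rk(W',V'')\le\rk(W,V')+\rk(W,V'')-1.
\]

\emph{Step 3: extraction.} Start with $(W,V)=(W_m,V_m)$. At stage $j$, choose $\omega^{(j)}\in W$. By Step 2 we may shrink $V$ so that $g(\omega^{(j)},\cdot)$ is a constant $c_j$ on $V$, dividing the rank by at most $|\mathcal C|$. Let $s_j\in V$ witness the new rank. One of the two associated colours, say $c'_j$, satisfies $|\Lambda(c'_j)-\Lambda(c_j)|\ge\theta/4$. Replace $W$ by $W(s_j,c_j')$, which lowers the rank by at most one.

By Step 1 we can perform $(N+1)|\mathcal C|^2$ stages. By construction, $g(\omega^{(a)},s_b)$ equals $c'_b$ for $b<a$ and $c_a$ for $b\ge a$. Keep $N+1$ stages with the same pair $(c_j,c_j')$, and discard the first leaf and the last node.
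\end{proof}

\begin{proof}[Proof of Proposition~\ref{equiv}]
(a)$\Rightarrow$(b). Take \eqref{structure} with $N=2^m$, and independent uniform $\omega^1,\dots,\omega^d\in W_m$. Then
\[
X_\bi=\omega^1_{i_1}\cdots\omega^d_{i_d}\,x_{(b(\omega^1_{<i_1}),\dots,b(\omega^d_{<i_d}))}
\]
is a field. By \eqref{code}, $\EE f_{(a(\omega^1),\dots,a(\omega^d))}(\av_\bi X_\bi)=2^{-d}$. So $\tau_d(m)\ge2^{-d}M^{-2}$ for every $m$, and \eqref{submult} forces $\tau_d(m)=1$.

(b)$\Rightarrow$(c). Fix $m>\max_ln_l$. Take a sequence of fields on $[m]^d$ with $\av\|X_\bi\|_2^2=1$ and $\|\av X_\bi\|_2\to1$. All limits below refer to this sequence. Put $U=\av\|X_\bi\|$. Since $\|\av X_\bi\|\le U$ and $\|U\|_2\le1$,
\[
\av\EE(\|X_\bi\|-U)^2=1-\EE U^2\to0,\qquad \EE(U-\|\av X_\bi\|)^2\to0.
\]
In particular $U-\|X_\one\|\to0$ in $L^2$. We can thus choose $\F_\one$-measurable $u>0$ with $\|u\|_2=1$ and $\|U-u\|_2\to0$.

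Under the probability $u^2\PP$, the conditional expectations $E^l_i$ with $i\ge1$ are unchanged. Hence $X'_\bi=X_{\bi+\one}/u$, $\bi\le\bn$, is a field for the shifted filtrations. The defect in the triangle inequality can only decrease on passing to a subfamily. So $\|X'_\bi\|\to1$ and $\|\av_{\bi\le\bn}X'_\bi\|\to1$ in $L^2(u^2\PP)$. We now work with this probability and these filtrations.

It remains to truncate. Fix $\bi$ and $0<\eta<1$. Put $P_l=E^l_{i_l-1}$, $P_A=\prod_{l\in A}P_l$, $Z=(\|X'_\bi\|-1)_+$ and
\[
G=\bigcap_{A\subset[d]}\{P_AZ\le\eta^{|A|+1}\}\in\F_\bi.
\]
As $\EE Z\to0$, we have $\PP(G^c)\to0$ and $\EE\|X'_\bi\|\ind_{G^c}\to0$. For fixed $l$, write $G=G'\cap G''$, where $G'$ collects the conditions with $l\in A$ and $G''$ the others. Then $P_l(X'_\bi\ind_G)=-\ind_{G'}P_l(X'_\bi\ind_{(G'')^c})$ and
\[
\|X'_\bi\|\ind_{(G'')^c}\le Z+\sum_{A\not\ni l}\eta^{-|A|-1}P_AZ.
\]
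It follows that $\|P_l(X'_\bi\ind_G)\|\le\eta^2+2^{d-1}\eta\le2^d\eta$. The variables $Y_\bi=\prod_l(\Id-P_l)(X'_\bi\ind_G)$ therefore form a field with $\|Y_\bi-X'_\bi\ind_G\|\le4^d\eta$ and $\|Y_\bi\|\le1+\eta+4^d\eta$. Dividing by the last number and taking $\eta$ small gives (c).

(c)$\Rightarrow$(a). Fix $N$, put $\theta=2^{-d-2}$, and let $\mathcal C\subset[-1,1]$ be a finite $\eta$-net, where $0<\eta<\theta$. Integers $m_1,\dots,m_d$ will be chosen below. Apply (c) with $n_l=2^{m_l}$ and $\delta=\theta$. There is a simple random functional $F$ of norm at most $1$ with $\EE F(S_\bn)>|\bn|-\theta$, and then $\EE F(X_\bb)>1-\theta$ for each $\bb$. The functionals $F_\ba=E_\ba F$ satisfy
\[
\EE F_\ba(X_\bb)=\ind\{\bb\le\ba\}\,\EE F(X_\bb).
\]
Let $D_l=W_{m_l}\times V_{m_l}$. On $D_1\times\dots\times D_d$, consider the random function
\[
(\omega^l,s^l)_{l\le d}\longmapsto F_{(a(\omega^1),\dots,a(\omega^d))}\big(X_{(b(s^1),\dots,b(s^d))}\big).
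\]
By \eqref{code}, its image under $\Gamma_{m_1}\otimes\dots\otimes\Gamma_{m_d}$ has expectation at least $3\theta$. Fix an outcome for which this image is at least $2\theta$ and all $F_\ba$, $X_\bb$ have norm at most $1$. Rounding to $\mathcal C$ gives a function $g_d$ whose image is at least $\theta$.

Write $\partial\psi=(\psi(+)-\psi(-))/2$. For $l=d,\dots,0$ we construct $\mathcal C$-valued functions $g_l$ on $D_1\times\dots\times D_l\times\{\pm\}^{d-l}$ with
\[
\big|\big(\Gamma_{m_1}\otimes\dots\otimes\Gamma_{m_l}\otimes\partial^{\otimes(d-l)}\big)g_l\big|\ge8^{l-d}\theta.
\]
Given $g_l$ with $l\ge1$, regard it as a colouring of $D_l$ by functions of the other variables, and let $\Lambda$ be the tensor product of the other $d-1$ functionals. Lemma~\ref{ladder}, with length $N+1$, gives two colours $c_\pm$. We let $g_{l-1}$ equal $c_\pm$ when its $l$-th variable is $\pm$. The number of colours depends only on $\mathcal C,d,m_1,\dots,m_{l-1}$, so $m_1,m_2,\dots,m_d$ can be chosen in this order as the lemma requires.

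The selected leaves and nodes give $f_\ba$ and $x_\bb$ of norm at most $1$, for $\ba,\bb\in[N+1]^d$, such that $|f_\ba(x_\bb)-g_0(\sigma)|\le\eta$. Here $\sigma_l=+$ if $b_l\le a_l$, and $\sigma_l=-$ otherwise. Let $\bb^A$ be $\bb$ with the coordinates in $A$ replaced by $N+1$, and put
\[
x'_\bb=\frac1{2^d\,\partial^{\otimes d}g_0}\sum_{A\subset[d]}(-1)^{|A|}x_{\bb^A}.
\]
With $M=8^d/\theta$, we get $\|x'_\bb\|\le M$ and $|f_\ba(x'_\bb)-\ind\{\bb\le\ba\}|\le M\eta$ for $\ba,\bb\in[N]^d$. As $\eta$ is arbitrary, (a) follows.
\end{proof}

If $k=k(B)<\infty$, Proposition~\ref{equiv} and \eqref{submult} provide $m_0\ge2$ and $\kappa>0$ such that
\begin{equation}\label{power}
\tau_{k+1}(m)\le m^{-\kappa}\qquad\text{for }m\in\{1,m_0,m_0^2,\dots\}.
\end{equation}

\subsection{Proof of Theorem~\ref{th1}}

As in Marton's method \cite{Ma}, we bound the mean of $\|S_\bn\|$ after conditioning on an unlikely event. The difficulty is that conditioning destroys the commutation of the filtrations. We show that, on a typical small block, the conditioned measure is close to one for which they do commute. The entropy computation behind this is in the spirit of correlation rounding \cite{RT}.

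\begin{lemma}\label{tilt}
Let $0\le k<d$, $n_1\ge\dots\ge n_d\ge q\ge2$, and let $m\le q$ be a positive integer. Let $(X_\bi)$ be a field with $\|X_\bi\|\le1$, and let $w\le e^q$ be a probability density. Put $R=\tau_{k+1}(m)+mq^{-1/2}$. Then
\begin{equation}\label{tilt1}
\frac{\EE\,w\|S_\bn\|}{|\bn|}\le C_d\prod_{l>k}(q/n_l)^{1/2}+C_dR.
\end{equation}
If moreover $d=k+1$ and $q\le n_dI(y)$ for some $y\in(0,1)$, then
\begin{equation}\label{tilt2}
\frac{\EE\,w\|S_\bn\|}{|\bn|}\le y+C_d\sum_{l\le k}(q/n_l)^{1/2}+C_dR.
\end{equation}
\end{lemma}

\begin{proof}
Replacing $w$ by $(1-\eta)w+\eta$ and letting $\eta\to0$, we may assume that $w$ is bounded away from zero. We may also assume that $m$ divides each $n_l$, since padding with zeros changes $S_\bn/|\bn|$ by at most $dm/q$. Cut the box into blocks $\{\bc+\one\le\bi\le\bc+m\one\}$, where $\bc\in m\mathbb Z^d$. Put
\[
w_\bi=E_\bi w,\qquad h(\bi)=\EE\,w_\bi\log w_\bi\in[0,q].
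\]

\emph{Step 1: a commuting model on each block.} For a corner $\bc$, set
\[
\rho_l=\frac{w_{\bc+m\be_l}}{w_\bc},\qquad \widetilde w_\bc=w_\bc\prod_{l=1}^d\rho_l.
\]
The variable $\rho_l$ is $\F^j_{c_j}$-measurable for $j\ne l$, and $E^l_{c_l}\rho_l=1$. So $\widetilde w_\bc$ is a probability density. Denote the corresponding expectation by $\widetilde\EE_\bc$. For $i\ge c_l$, its conditional expectation given $\F^l_i$ is
\[
\widetilde E^l_iY=\frac{E^l_i(\rho_lY)}{E^l_i\rho_l}.
\]
For $j\ne l$ and $i'\ge c_j$, multiplication by $\rho_l$ or by $1/E^l_i\rho_l$ commutes with $E^j_{i'}$. Hence the operators $\widetilde E^l_i$ commute.

Let $\nabla_lh(\bc)=h(\bc+m\be_l)-h(\bc)$ and $\nabla_A=\prod_{l\in A}\nabla_l$. The relative entropy of $w_{\bc+m\one}$ with respect to $\widetilde w_\bc$ is
\[
\EE\,w_{\bc+m\one}\log\frac{w_{\bc+m\one}}{\widetilde w_\bc}
=h(\bc+m\one)-h(\bc)-\sum_l\nabla_lh(\bc)=\sum_{|A|\ge2}\nabla_Ah(\bc).
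\]
For $|A|\ge2$, telescoping in the directions of $A$ gives
\[
|\av_\bc\nabla_Ah(\bc)|\le2^dq\prod_{l\in A}\frac m{n_l}\le\frac{2^dm^2}q.
\]
By the inequalities of Pinsker and Jensen,
\begin{equation}\label{tv}
\av_\bc\|w_{\bc+m\one}-\widetilde w_\bc\|_1\le C_dmq^{-1/2}.
\end{equation}
Writing $\av^\bc$ for the mean over the block with corner $\bc$, we deduce that
\begin{equation}\label{blocks}
\frac{\EE\,w\|S_\bn\|}{|\bn|}\le\av_\bc\widetilde\EE_\bc\|\av^\bc X_\bi\|+C_dR.
\end{equation}

\emph{Step 2: the drifts are controlled by real fields.} For $\bi$ in the block with corner $\bc$, put
\[
P_l=E^l_{i_l-1},\qquad T_l=\widetilde E^l_{i_l-1},\qquad v_l=\frac{E^l_{i_l}\rho_l}{E^l_{i_l-1}\rho_l}.
\]
The dependence on $\bi$ is left implicit. For non-empty $L\subset[d]$, let $P_L$ and $T_L$ be the products over $l\in L$. We claim that
\begin{equation}\label{drift}
\av_\bc\av^\bc\,\widetilde\EE_\bc\|T_LX_\bi\|\le C_d\prod_{l\in L}(q/n_l)^{1/2}+C_dR.
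\end{equation}
We have $P_lv_l=1$, and $v_l$ is $\F^j_{c_j}$-measurable for $j\ne l$. Also $T_lY=P_l(v_lY)$ for bounded $\F_\bi$-measurable $Y$. If in addition $P_lY=0$ for all $l\in L$, it follows that
\[
T_LY=P_L\Big(Y\prod_{l\in L}v_l\Big)=P_L\Big(Y\prod_{l\in L}(v_l-1)\Big).
\]
Apply this to $Y=X_\bi$ and to the real variable
\[
\xi_\bi=\prod_{l\in L}(\sigma_l-P_l\sigma_l),\qquad \sigma_l=\operatorname{sign}(v_l-1).
\]
We obtain
\[
\|T_LX_\bi\|\le\prod_{l\in L}P_l|v_l-1|=T_L\xi_\bi,
\qquad\text{hence}\qquad \widetilde\EE_\bc\|T_LX_\bi\|\le\widetilde\EE_\bc\,\xi_\bi.
\]
As $\xi_\bi$ is $\F_\bi$-measurable and $|\xi_\bi|\le2^d$, inequality \eqref{tv} bounds the left side of \eqref{drift} by $\EE\,w\av_{\bi\le\bn}\xi_\bi+C_dR$. When the coordinates outside $L$ are frozen, $(\xi_\bi)$ is a real field for the original probability $\PP$, across all blocks. Finally $\|w\|_{q/(q-1)}\le e$. So H\"older's inequality and \eqref{rio} prove \eqref{drift}.

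\emph{Step 3: proof of \eqref{tilt1}.} Decompose
\[
X_\bi=\sum_{A\subset[d]}X^A_\bi,\qquad X_\bi^A=\prod_{l\in A}(\Id-T_l)\prod_{l\notin A}T_l\,X_\bi.
\]
On a block and under $\widetilde w_\bc\PP$, the family $X^A$ is a field in the parameters of $A$, bounded by $2^d$. If $|A|>k$, freezing all coordinates except $k+1$ of those in $A$ gives
\begin{equation}\label{noise}
\widetilde\EE_\bc\|\av^\bc X^A_\bi\|\le2^d\tau_{k+1}(m).
\end{equation}
If $|A|\le k$, put $L=[d]\setminus A$. Then $\widetilde\EE_\bc\|X^A_\bi\|\le2^d\,\widetilde\EE_\bc\|T_LX_\bi\|$. Since $|L|\ge d-k$ and $q/n_1\le\dots\le q/n_d\le1$, we have $\prod_{l\in L}(q/n_l)\le\prod_{l>k}(q/n_l)$. Now \eqref{tilt1} follows from \eqref{blocks}, \eqref{drift} and \eqref{noise}.

\emph{Step 4: proof of \eqref{tilt2}.} For $d=k+1$ we use instead
\[
X_\bi=X_\bi^{[d]}+\sum_{l\le k}\prod_{j>l}(\Id-T_j)\,T_lX_\bi+T_dX_\bi.
\]
The first term is handled by \eqref{noise}, and the sum by \eqref{drift} with $L=\{l\}$. For the last term, choose $\lambda>0$ with $\tanh\lambda=y$, so that $I(y)=\lambda y-\log\cosh\lambda$. If $f\in B^*$ and $\|f\|\le1$, then $P_de^{\lambda f(X_\bi)}\le\cosh\lambda$ by convexity. The entropy inequality gives
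\[
\lambda f(T_dX_\bi)=P_d\big(v_d\,\lambda f(X_\bi)\big)\le P_d(v_d\log v_d)+\log\cosh\lambda.
\]
Taking a supremum over a countable norming set, we get $\lambda\|T_dX_\bi\|\le T_d\log v_d+\log\cosh\lambda$. Along a line of the block in direction $d$, the product of the $v_d$ is $\rho_d$. Moreover $\widetilde\EE_\bc\log\rho_d=\EE\,w_{\bc+m\be_d}\log\rho_d=\nabla_dh(\bc)$. Therefore
\[
\lambda\av_\bc\av^\bc\,\widetilde\EE_\bc\|T_dX_\bi\|\le\frac{\av_\bc\nabla_dh(\bc)}m+\log\cosh\lambda\le\frac q{n_d}+\log\cosh\lambda\le\lambda y.
\]
With \eqref{blocks}, this proves \eqref{tilt2}.
\end{proof}

\emph{Upper bounds.} Let $k=k(B)<d$. In Lemma~\ref{tilt} we take for $m$ the largest power of $m_0$ not exceeding $q^{1/4}$. By \eqref{power}, $C_dR\le K_0q^{-\gamma}$ for some $K_0,\gamma>0$ depending on $B$ and $d$.

Suppose that $\EE\,w\|S_\bn\|\le z|\bn|$ for all densities $w\le e^q$. Then $G=\{\|S_\bn\|>z|\bn|\}$ has probability less than $e^{-q}$, since otherwise $w=\ind_G/\PP(G)$ gives a contradiction. The variable $Z=(\|S_\bn\|/|\bn|-z)_+$ satisfies $Z\le\ind_G$ and $\|S_\bj\|/|\bn|-z\le E_\bj Z$ for $\bj\le\bn$. By \eqref{cairoli} with $p=2$,
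\begin{equation}\label{tail}
\PP\big(S^*_\bn>(z+1/q)|\bn|\big)\le4^dq^2e^{-q}.
\end{equation}

For (ii), take $q=cH\le n_{k+1}$, where $c\le1$ will depend only on $d$. Freeze the coordinates with $n_l<q$; at least $k+1$ coordinates remain. If $q\ge2$, then \eqref{tilt1} and the definition of $H$ give
\[
\frac{\EE\,w\|S_\bn\|}{|\bn|}\le C_d\prod_{l>k}\min\{1,q/n_l\}^{1/2}+K_0q^{-\gamma}\le C_d\sqrt c\,x+K_0q^{-\gamma}.
\]
Choose $c$ with $C_d\sqrt c\le1/2$. If $n_{k+1}\ge(2/x)^K$, then $q\ge cx^2n_{k+1}\ge4c(2/x)^{K-2}$. For $K$ large in terms of $B$ and $d$, this ensures that $q\ge2$, that $K_0q^{-\gamma}+1/q\le x/2$ and that $4^dq^2\le e^{q/2}$. Then \eqref{tail} gives $\Pi_B(\bn,x)\le e^{-cH/2}$.

For (iii), fix $0<y<x$, take $q=n_{k+1}I(y)\le n_{k+1}$, and freeze the coordinates $l>k+1$. By \eqref{tilt2} we may take $z=y+o(1)$, uniformly over fields. So \eqref{tail} gives $\Pi_B(\bn,x)\le\exp\{-n_{k+1}(I(y)-o(1))\}$. Now let $y\uparrow x$.

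\medskip
\emph{Lower bounds.} Part (i) follows from Proposition~\ref{equiv}(c) and Markov's inequality for $|\bn|-\|S_\bn\|\ge0$.

More generally, let $k\le\min\{k(B),d\}$. Take a $k$-parameter field $Y$ as in Proposition~\ref{equiv}(c), or a unit vector if $k=0$. With independent signs $\varepsilon^l_i$, independent of $Y$, put
\[
X_\bi=Y_{(i_1,\dots,i_k)}\prod_{l>k}\varepsilon^l_{i_l}.
\]
For $l\le k$, add all the signs to the $l$-th filtration of $Y$. For $l>k$, let $\F^l_i$ be generated by everything except $(\varepsilon^l_j)_{j>i}$. These filtrations commute and $X$ is a field. Letting $\delta\to0$ in (c), we obtain
\begin{equation}\label{lower}
\Pi_B(\bn,x)\ge\PP\Big(\prod_{l>k}|\bar\varepsilon^{\,l}|>x\Big),\qquad \bar\varepsilon^{\,l}=\av_{i\le n_l}\varepsilon^l_i.
\end{equation}

Now let $k=k(B)<d$. The standard lower bound for binomial tails gives an absolute constant $C$ with $\PP(\bar\varepsilon^{\,l}\ge t)\ge\exp\{-C(1+n_lt^2)\}$ for $0\le t\le1$. The numbers $t_l=\min\{1,2H/n_l\}^{1/2}$ satisfy $\prod_{l>k}t_l^2\ge\min\{1,2x^2\}>x^2$. Hence $\Pi_B(\bn,x)\ge\exp\{-Cd(1+2H)\}$. In (ii) we have $H\ge x^2n_{k+1}\ge1$, so \eqref{main} follows.

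For (iii), require all the signs with $l\ge k+2$ to equal $1$, an event of probability $e^{-o(n_{k+1})}$, and apply Cram\'er's theorem to $\bar\varepsilon^{\,k+1}$. Theorem~\ref{th1} is proved.

\subsection{Proof of Theorem~\ref{th2}}

We truncate as in \cite{LV,FG}. It suffices to consider large $n$. Put $u=n^{\alpha/\beta}$ and
\[
X'_\bi=\prod_l\big(E^l_{i_l}-E^l_{i_l-1}\big)\big(X_\bi\ind\{\|X_\bi\|\le u\}\big).
\]
Then $X'$ is a field bounded by $2^du$, and
\[
\EE\|X_\bi-X'_\bi\|\le2^d\,\EE\|X_\bi\|\ind\{\|X_\bi\|>u\}\le Ce^{-n^\alpha/2}.
\]
With $x'=x/(2^{d+1}u)$, Markov's inequality yields
\[
\PP(S^*_{n\one}>xn^d)\le\Pi_B(n\one,x')+2Cx^{-1}e^{-n^\alpha/2}.
\]
Since $\alpha K/\beta\le1/2$, the bound \eqref{main} applies at $x'$ for large $n$. Here $H=n(x')^{2/(d-k)}$ is a constant multiple of $n^{1-2\alpha/((d-k)\beta)}$. This exponent is at least $\alpha$ because $\alpha\le\alpha_*$, and it equals $\alpha$ if $\alpha=\alpha_*$. The upper bound follows.

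Let $\beta\ge2K$, so that $\alpha=\alpha_*$. Multiply a field bounded by $1$ by an independent variable $\zeta\in\{0,u\}$ with $\PP(\zeta=u)=e^{-u^\beta}$, and add $\zeta$ to all the $\sigma$-algebras. The tail assumption holds. By the lower bound in \eqref{main}, the supremum of $\PP(S^*_{n\one}>xn^d)$ over these fields is at least $e^{-n^\alpha}\Pi_B(n\one,x/u)\ge\exp(-C'n^\alpha)$ for large $n$. So $\alpha$ cannot be increased.

\subsection{Proof of Theorem~\ref{th3}}

For (i), pad the cube with zeros up to the least power $m\ge n$ of $m_0$. By \eqref{power},
\[
\|S_{n\one}\|_2\le m_0^dn^{d-\kappa}\sup_\bi\|X_\bi\|_2,
\]
and \eqref{cairoli} concludes.

For (ii), note that $L^p(B)$ has type $r$ with a constant $D=D(B,r,p)\ge1$, by the inequalities of Kahane and Minkowski. Let $P_1,\dots,P_s$ be commuting conditional expectations. Consider $Z_A\in L^p(B)$, $A\subset[s]$, with $P_lZ_A=0$ for $l\in A$ and $P_lZ_A=Z_A$ for $l\notin A$. For any signs $\varepsilon_l$,
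\begin{equation}\label{signs}
\sum_lZ_{\{l\}}=\Big(\prod_{\varepsilon_l=-1}P_l-\prod_{\varepsilon_l=1}P_l\Big)\sum_l\varepsilon_lZ_{\{l\}}.
\end{equation}
Hence $\|\sum_lZ_{\{l\}}\|_p\le2D(\sum_l\|Z_{\{l\}}\|_p^r)^{1/r}$.

For sets of size $a\ge1$ we use the usual decoupling by a random partition. Assign the elements of $[s]$ independently and uniformly to $a$ classes. A set of size $a$ meets all the classes with probability $a!/a^a\ge e^{-a}$. For a fixed partition, the sum of $Z_A$ over these sets is estimated by applying the preceding inequality to one class after another. Averaging over the partition gives
\[
\Big\|\sum_{|A|=a}Z_A\Big\|_p\le(2eD)^a\Big(\sum_{|A|=a}\|Z_A\|_p^r\Big)^{1/r}.
\]
This also holds for $a=0$. Since $\sum_{a\ge0}2^{-a}=2$, we conclude that
\begin{equation}\label{chaos}
\Big\|\sum_AZ_A\Big\|_p^r\le2^r\sum_A(4eD)^{r|A|}\|Z_A\|_p^r.
\end{equation}

We claim that every field on $[m]^s$, for any $s\ge0$, satisfies
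\[
\Big\|\sum_\bi X_\bi\Big\|_p\le2^m(4eD)^s\Big(\sum_\bi\|X_\bi\|_p^r\Big)^{1/r}.
\]
This is clear for $m=1$. For the induction step, take $P_l=E^l_{m-1}$, and let $Z_A$ be the sum of the $X_\bi$ with $\{l:i_l=m\}=A$. Then $Z_A$ is the sum of a field on $[m-1]^{s-|A|}$, so \eqref{chaos} and the induction hypothesis give the claim.

For $m=s=d$ the constant is $(8eD)^d$. By blocking, as in \eqref{submult}, the constant $(8eD)^{dj}$ works on $[d^j]^d$. Take $j=\lceil\log n/\log d\rceil$ and define $K_1$ by $e^{K_1}=8eDp/(p-1)$. With \eqref{cairoli} we obtain
\[
\|S^*_{n\one}\|_p\le e^{K_1d}\,(n^d)^{\frac1r+\frac{K_1}{\log d}}\sup_\bi\|X_\bi\|_p.
\]
Markov's inequality gives (ii).

\subsection{Proof of Proposition~\ref{degrees}}

Let $t_N(B)$ be the least constant with
\[
\|\av_{i\le N}\varepsilon_ix_i\|_2\le t_N(B)\big(\av_{i\le N}\|x_i\|^2\big)^{1/2}
\]
for all $x_i\in B$. It is classical that $B$ is B-convex if and only if $t_N(B)\to0$ \cite{P2}. If $d\le k(B)$, apply Proposition~\ref{equiv}(c) on $[2]^d$, and then \eqref{signs} with $Z_{\{l\}}=X_{\one+\be_l}$ and $P_l=E^l_1$. This gives $t_d(B)\ge1/2$, so B-convex spaces have finite degree. Conversely, in $\ell_1^n$ the unit vectors and functionals of norm at most one realize any matrix of zeros and ones. So the other spaces have infinite degree.

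\emph{Raising the degree.} We follow the method of Pisier and Xu \cite{PX}. Let $B$ be B-convex. On $B$-valued sequences $(x_j)_{j\ge1}$, with the convention $x_0=0$, consider the norms
\[
\|x\|_{A_0}=\sum_j\|x_j-x_{j-1}\|,\qquad \|x\|_{A_1}=\sup_j\|x_j\|.
\]
Let $B'=(A_0,A_1)_{1/2,2}$ be the real interpolation space. The inclusions $A_0\subset B'\subset A_1$ are bounded. Thus the sequences $x_\bb\ind_{[b,\infty)}$ and the functionals $x\mapsto f_\ba(x_a)$ show that $k(B')\ge k(B)+1$.

To see that $B'$ is B-convex, put
\[
\mathsf K(t,x)=\inf_y\big(\|y\|_{A_0}+t\|x-y\|_{A_1}\big),\qquad \mathsf J(t,x)=\max\{\|x\|_{A_0},t\|x\|_{A_1}\}.
\]
By \cite[Chapter 3]{BL}, $\|x\|_{B'}^2$ is equivalent both to $\sum_{l\in\mathbb Z}2^{-l}\mathsf K(2^l,x)^2$ and to the infimum of $\sum_{j\in\mathbb Z}2^{-j}\mathsf J(2^j,u_j)^2$ over representations $x=\sum_ju_j$ converging in $A_1$.

Let $x^1,\dots,x^N\in A_0$ satisfy $\av_i\mathsf J(t,x^i)^2=1$. Put $x=\av_i\varepsilon_ix^i$ and $\eta=t_N(B)^{1/2}$. The weights $\mu_j=\av_i\|x^i_j-x^i_{j-1}\|$ sum to at most $1$. Starting from $0$, mark an index whenever the weight accumulated since the last mark exceeds $\eta/t$. There are at most $t/\eta$ marks. Let $y$ vanish before the first mark, agree with $x$ at the marks, and change only there. Then $t\|x-y\|_{A_1}\le\eta$, and the $L^2$ norm of $\|y\|_{A_0}$ is at most $2(t/\eta)\,t_N(B)/t=2\eta$. So $\|\mathsf K(t,x)\|_2\le3\eta$. We also have $\mathsf K(s,x)\le\min\{1,s/t\}$ and $\mathsf K(s,x)\le\max\{1,s/t\}\mathsf K(t,x)$. Hence
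\[
2^{-\nu/2}\|\mathsf K(2^\nu t,x)\|_2\le\min\{2^{-|\nu|/2},\,3\eta\,2^{|\nu|/2}\},\qquad\nu\in\mathbb Z.
\]
The right side has sum $O(\sqrt\eta)$ over $\nu$. Given $N$ elements of $B'$, apply this estimate, by homogeneity, to the $j$-th terms of their representations with $t=2^j$. Young's convolution inequality gives $t_N(B')\le Ct_N(B)^{1/4}\to0$. Starting from $\mathbb R$ and iterating, we obtain spaces of arbitrarily large finite degree.

\emph{Lowering the degree by exactly one.} We use the quotient $Y^{**}/Y$, as in \cite{DJL}. Let $1\le k=k(B)<\infty$. Reversing the order of $[N]$, we may write \eqref{structure} with $\ind\{\ba\le\bb\}$. An ultrapower of $B$ then contains such a bounded system indexed by $\mathbb N^k$. Let $Y$ be the closed span of its vectors. It is finitely representable in $B$, so $k(Y)\le k$.

For $\ba,\bb\in\mathbb N^{k-1}$, let $z_\bb\in Y^{**}$ and $\varphi_\ba\in Y^{***}$ be weak$^*$ cluster points of $(x_{(\bb,j)})_j$ and $(f_{(\ba,j)})_j$. Then $\varphi_\ba$ vanishes on $Y$ and $\varphi_\ba(z_\bb)=\ind\{\ba\le\bb\}$. So $Y^{**}/Y$ is non-zero and has degree at least $k-1$.

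Suppose that it has a local $k$-structure. Lift it to uniformly bounded $z_\bb\in Y^{**}$ and $\varphi_\ba\in Y^\perp$, with $\ba,\bb\in[N]^k$. For $j=1,\dots,N$ we use Goldstine's theorem twice, keeping the norm bounds. First choose $f'_{(\ba,j)}\in Y^*$ close to $\varphi_\ba$ on all $z_\bb$ and on all $x'_{(\bb,i)}$ with $i<j$. Then choose $x'_{(\bb,j)}\in Y$ close to $z_\bb$ on all $f'_{(\ba,i)}$ with $i\le j$. Now $f'_{(\ba,i)}(x'_{(\bb,j)})$ is as close as we wish to $\ind\{\ba\le\bb,\ i\le j\}$, which contradicts $k(Y)\le k$. So $Y^{**}/Y$ has degree $k-1$.

Every space has a separable subspace of the same degree, so the two constructions give all finite degrees.

\end{document}
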